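# How Hard Can a Theory with Small Rewritings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the size of the disjuncts of query rewritings says about the cost of reasoning with a fixed set of tuple generating dependencies. For a local theory, every entailed query has a derivation of length linear in the query, so query answering is in NP. Theories which merely admit disjuncts of linear size behave differently: for every computable function, one of them has derivation depth exceeding that function. Nevertheless, query answering for each of them is in ExpTime, and for some it is ExpTime-complete. For disjuncts of $K$-fold exponential size the corresponding class is $(K+1)$-ExpTime.

## 1 Introduction

Given an instance $\mathbb D$, a theory $\mathcal T$ (a finite set of tuple generating dependencies) and a conjunctive query $\phi$, we want to decide whether $\mathbb D,\mathcal T\models\phi$. In this paper $\mathcal T$ is always **fixed**, while $\mathbb D$ and $\phi$ are the input.

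**Rewriting size.** A theory is BDD if every $\phi$ can be rewritten into a union of conjunctive queries to be evaluated directly in $\mathbb D$. Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [8] propose to measure the complexity of such a theory by $rs_{\mathcal T}(\phi)$, the size of the largest disjunct needed. They find that:

- $rs_{\mathcal T}$ is linear for their *local* theories, which include linear theories and single-head BDD theories over binary signatures;
- it is also linear for sticky and backward shy theories;
- for each $K$, some BDD theory needs disjuncts of $K$-fold exponential size.

**What does it measure?** If the rewritings of $\mathcal T$ are small, is reasoning with $\mathcal T$ easy? The familiar examples suggest so. For a fixed linear or sticky theory, entailed queries have derivations of polynomial length, which puts query answering in NP [7, 3, 6]. (The known ExpTime-hardness for sticky theories [3] takes the theory as part of the input.)

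But $rs_{\mathcal T}$ only concerns the final result of rewriting. It does not bound the intermediate queries that are later discarded as subsumed, so it is not obvious that it yields any complexity bound. We are not aware of earlier work on this question.

**This paper.** We show that rewriting size behaves like alternating space.

(1) For every local theory, entailed queries have derivations of linear length, and query answering is in NP (Section 3).

(2) For every theory, given $N\ge\max(2,|\phi|,rs_{\mathcal T}(\phi))$, entailment can be decided in time $(N+|\mathbb D|)^{O(N)}$ (Section 4).

(3) At the level of complexity classes this is optimal. Some theory with linear size rewritings for *all* queries has ExpTime-complete query answering, already over the empty instance. Likewise, $K$-fold exponential size corresponds to $(K+1)$-ExpTime (Sections 5–8).

(4) The theories in (3) can be chosen with derivation depth above any prescribed computable function. So the bound in (2) cannot be achieved by running the chase.

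The algorithm in (2) adapts *view abstraction* from parameterized verification [1]. The construction for (3) and (4) borrows two devices from [8]: a rule that copies a path, from their theory $\mathcal T_c$, and rules that make dangling parts of queries trivially true, from their $\mathcal T_d$. Machines were simulated in the chase of a rewritable theory in [9], to prove undecidability for path queries. Our difficulty is to simulate alternation while keeping every rewriting small.

## 2 Preliminaries

**Queries and rules.** An *instance* is a finite, possibly empty, set of atoms over constants. A *model* is any set of atoms that satisfies the theory. Rules and conjunctive queries (CQs) contain no constants. Every free variable of a CQ $\phi$ occurs in one of its atoms, and $|\phi|$ is the number of atoms.

Rule bodies may be empty or disconnected, and heads may have several atoms (but see the Appendix). A universal variable missing from the body ranges over the active domain. Such a rule abbreviates finitely many ordinary ones.

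**The chase.** An *application* of a rule maps its body onto some atoms, called the *premises*, and adds the head with fresh elements for the existential variables. We put $Ch_0(\mathcal T,\mathbb D)=\mathbb D$. We obtain $Ch_{r+1}$ by performing, in some order, all the applications with premises in $Ch_r$ that were not performed before.

The union $Ch(\mathcal T,\mathbb D)$ is a model which maps homomorphically, fixing the constants, into every model containing $\mathbb D$ [5]. The same holds for the Skolem chase of [8], whose stages are homomorphically equivalent to ours.

**Definition 1.** $rs_{\mathcal T}(\phi)$ is the least $N$ such that whenever $\mathbb D,\mathcal T\models\phi(\bar a)$, there is $\mathbb F\subseteq\mathbb D$ with $|\mathbb F|\le N$ and $\mathbb F,\mathcal T\models\phi(\bar a)$.

Reading the sets $\mathbb F$ as queries, one sees that this is the least $N$ for which $\phi$ has a rewriting with disjuncts of size at most $N$. (A disjunct may be empty, and may identify free variables.) So $\mathcal T$ is BDD exactly when $rs_{\mathcal T}$ is always finite.

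## 3 Local theories have short derivations

In this section rules are single-head, and $Sk(\mathbb D)$ is the Skolem chase of [8]. There, an existential variable is replaced by a term $f(\bar t)$, where $\bar t$ lists the values of the variables shared by body and head. Each Skolem term determines the atom that introduces it, its *birth atom*.

A theory is *local* [8] if there is $l$ such that, for every $\mathbb D$, each atom of $Sk(\mathbb D)$ belongs to $Sk(\mathbb F)$ for some $\mathbb F\subseteq\mathbb D$ with $|\mathbb F|\le l$.

**Theorem 1.** *For every local theory $\mathcal T$ there is $c_{\mathcal T}$ such that if $\mathbb D,\mathcal T\models\phi(\bar a)$, then at most $c_{\mathcal T}|\phi|$ rule applications turn $\mathbb D$ into a set satisfying $\phi(\bar a)$. In particular, query answering for $\mathcal T$ is in NP.*

We will apply locality repeatedly, treating the terms built so far as constants. Let $\beta$ be the birth atom of a term whose arguments are all constants. To *freeze* $\beta$ is to apply the map $\theta$ that replaces each Skolem term of $\beta$, also inside other terms, by a fresh constant.

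**Observation 2.** *For every instance $\mathbb F$ not containing the fresh constants, $\theta(Sk(\mathbb F))\subseteq Sk(\mathbb F\cup\{\theta\beta\})$.*

*Proof.* By induction on the chase: a rule application either produces $\beta$ or commutes with $\theta$. ∎

**Proof of Theorem 1.** Let $\alpha_1,\dots,\alpha_n\in Sk(\mathbb D)$ be the image of a match of $\phi(\bar a)$. We grow an instance $\mathbb K$, initially $\mathbb D$, keeping all $\alpha_j$ in $Sk(\mathbb K)$. For $i=1,\dots,n$ we run the following *thread*.

1. Choose $S\subseteq\mathbb K$ with $|S|\le l$ and $\alpha_i\in Sk(S)$.
2. While $\alpha_i$ contains a Skolem term, take an innermost one and freeze its birth atom $\beta\in Sk(S)$. Record the *move* $(S,\theta\beta)$, add $\theta\beta$ to $\mathbb K$, and apply $\theta$ to all $\alpha_j$. By Observation 2 and locality, $\alpha_i\in Sk(S')$ for some $S'\subseteq S\cup\{\theta\beta\}$ of size at most $l$. Replace $S$ by $S'$.
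3. Record the move $(S,\alpha_i)$ and add $\alpha_i$ to $\mathbb K$.

The loop ends, since $\alpha_i$ loses a Skolem subterm each time. After the last thread the $\alpha_j$ form a match of $\phi(\bar a)$ in $\mathbb K$. The moves have two properties.

- For a move $(S,\gamma)$, each constant of $\gamma$ either occurs in $S$ or is fresh. Reading constants as variables, $\mathcal T$ entails the rule $S\Rightarrow\gamma$ with the fresh ones existentially quantified.
- The next move $(S',\gamma')$ of the same thread has $S'\subseteq S\cup\{\gamma\}$.

Mark the last move of each thread. For each atom chosen in some Step 1 and not in $\mathbb D$, also mark the move that first added it to $\mathbb K$. Cutting after every marked move divides the sequence of moves into at most $(l+1)n$ segments.

A segment $(S_1,\gamma_1),\dots,(S_k,\gamma_k)$ has *input* $S_1$ and *output* $S_k\cup\{\gamma_k\}$. By the two properties, $\mathcal T$ entails the rule "input $\Rightarrow$ output", whose existential variables are constants introduced within the segment. This rule has at most $2l+1$ atoms, so up to renaming there are only finitely many such rules. Hence there is $c_0$, depending only on $\mathcal T$, such that applying any of them can be simulated by at most $c_0$ applications of rules of $\mathcal T$.

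By the marking, each input is contained in the union of $\mathbb D$ and earlier outputs, and each $\alpha_j$ is in some output. Simulating the segments in order therefore produces a match of $\phi(\bar a)$ within $c_0(l+1)n$ applications. ∎

## 4 Without locality. A game of forgetting

**Theorem 2.** *Fix any theory $\mathcal T$. Given $\mathbb D$, $\phi$, $\bar a$ and a number $N\ge\max(2,|\phi|,rs_{\mathcal T}(\phi))$, one can decide whether $\mathbb D,\mathcal T\models\phi(\bar a)$ in time $(N+|\mathbb D|)^{O(N)}$.*

*Proof.* Let $b$ be the largest size of a rule body. All homomorphisms and renamings in this proof fix $\bar a$.

Prover and Refuter play a game whose positions are instances of at most $N$ atoms, up to renaming. The first position is the set of atoms of $\phi(\bar a)$. In position $S$, Prover wins if $S$ maps homomorphically into $\mathbb D$. Otherwise:

- Prover names an instance $E$ of at most $N+b$ atoms such that $S$ maps into the result of one rule application to $E$;
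- Refuter chooses a subset of $E$ of at most $N$ atoms as the next position.

Prover loses if she cannot move or if the play is infinite. We claim that she has a winning strategy exactly when $\mathbb D,\mathcal T\models\phi(\bar a)$.

Suppose the entailment holds. Let $\mathbb D=\mathbb D_0\subseteq\dots\subseteq\mathbb D_k\models\phi(\bar a)$ be a sequence of single rule applications. If $S$ maps into $\mathbb D_i$ with $i>0$, Prover names the atoms of the image that lie in $\mathbb D_{i-1}$, together with the premises of the $i$-th application. The next position maps into $\mathbb D_{i-1}$, so she eventually wins.

Suppose the entailment fails. Refuter maintains the invariant $S,\mathcal T\models\phi(\bar a)$, which holds initially. If it holds for $S$, it holds for any $E$ that Prover can name. Since $N\ge rs_{\mathcal T}(\phi)$, it then holds for some subset of $E$ of size at most $N$, and Refuter chooses this subset. No position satisfying the invariant maps into $\mathbb D$.

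There are $N^{O(N)}$ positions and moves. The game graph can be built by brute force, and solved, within the stated time. ∎

Running the algorithm on all instances of size at most $N$ computes a rewriting of $\phi$ in time $N^{O(N)}$.

## 5 Far from locality. Hard theories with small rewritings

Call a function $s$ on the positive integers *admissible* if $s(n)/n\ge1$ is nondecreasing and $s(n)$ is an integer computable in time $2^{O(s(n))}$. Then $s(n)+s(m)\le s(n+m)$. We put $s(0)=0$.

**Theorem 3.** *Let $s$ be admissible, let $L\subseteq\Delta^+$ be decidable in time $2^{O(s(n))}$, and let $f$ be computable. There are a theory $\mathcal T$, a constant $c_{\mathcal T}$, and Boolean CQs $\psi_x$ of size $|x|+3$, computable from $x\in\Delta^+$ in polynomial time, such that:*

*(A) $rs_{\mathcal T}(\phi)\le c_{\mathcal T}\, s(c_{\mathcal T}|\phi|)$ for every CQ $\phi$, so $\mathcal T$ is BDD;*

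*(B) $\emptyset,\mathcal T\models\psi_x$ if and only if $x\in L$;*

*(C) $Ch_{f(|x|)}(\mathcal T,\emptyset)\not\models\psi_x$ for every $x$.*

Write $\exp_0(n)=n$ and $\exp_{K+1}(n)=2^{\exp_K(n)}$.

**Corollary 3.** *Let $K\ge0$. If $rs_{\mathcal T}(\phi)\le\exp_K(p(|\phi|))$ for a polynomial $p$ and all $\phi$, then query answering for $\mathcal T$ is in $(K+1)$-ExpTime. For some such $\mathcal T$, with $p$ linear, it is $(K+1)$-ExpTime-complete.*

*Proof.* The first claim follows from Theorem 2. By padding, some $(K+1)$-ExpTime-complete language is decidable in time $2^{O(\exp_K(n))}$. Apply Theorem 3 to it, with $s(n)=n$ if $K=0$ and $s(n)=n\exp_K(n)$ otherwise. ∎

On a finer scale, a logarithmic factor in the exponent and the constant inside $s$ separate Theorems 2 and 3. We do not close this gap.

### 5.1 High-level proof of Theorem 3. Sweepers

A universal step of an alternating machine calls for a rule with two premises. Undoing such rules produces exponentially many configurations, and an instance may store them all. This seems to force exponential disjuncts.

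We avoid this by deriving both which configurations accept and which do not. A true statement stored in the instance is then redundant. A false one produces a contradiction, from which we derive every word *of the same length*. Either way, one stored word suffices. We first carry this out on words.

**Definition 4.** A *sweeper* consists of a finite alphabet $\Gamma$ with a distinguished letter $o$, finitely many states, some of them final, *transitions* $(q,a,b,c,q')$ with $a,b,c\in\Gamma$, and *initial triples* $(p,p',q)$ with $p,p'\in\Gamma\cup\{\varepsilon\}$. It *accepts*
$$(p\,a_1\dots a_m,\;\; p'b_1\dots b_m,\;\; c_1\dots c_m)$$
if there are an initial triple $(p,p',q_0)$ and transitions $(q_{i-1},a_i,b_i,c_i,q_i)$ with $q_m$ final. We require that all triples $(u,u,u)$ are accepted.

Let $w^R$ be the reversal of $w$. A *derivation from* $X\subseteq\Gamma^*$ is a finite binary tree of words. Its leaves lie in $X\cup o^*$, and a node with children $u,v$ is labelled $w^R$ for some accepted $(u,v,w)$. The set of derivable words is $Cl(X)$. It is closed under reversal.

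**Lemma 5.** *For $s,L,f$ as in Theorem 3 there is a sweeper with $\Delta\cup\{\#\}\subseteq\Gamma$ such that, for all $X$, $w$ and $x\in\Delta^+$:*

*(A) if $w\in Cl(X)$, then $w\in Cl(\emptyset)$ or $w\in Cl(\{u\})$ for some $u\in X$ with $|u|\le2s(|w|)$;*

*(B) $\#x\in Cl(\emptyset)$ if and only if $x\in L$;*

*(C) every derivation of $\#x$ from $\emptyset$ has height greater than $f(|x|)$.*

### 5.2 High-level proof of Theorem 3. The theory

The signature has unary $Top$, $Bot$ and $W$, a binary $C_a$ for each letter, and a ternary $H_q$ for each state. A word $w=a_1\dots a_m$ is represented by the query
$$\phi_w=\exists x_0\dots x_m\;\; Top(x_0),\,C_{a_1}(x_0,x_1),\dots,C_{a_m}(x_{m-1},x_m),\,Bot(x_m).$$
The atom $H_q(x,y,z)$ says that the sweeper is in state $q$, is about to read from $x$ and $y$, and has written the path starting at $z$.

**Definition 6.** The theory $\mathcal T$ of a sweeper consists of the following rules, where $C_\varepsilon(x,x')$ means that $x'$ is the variable $x$.

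- (seed) $true\Rightarrow\exists x\; Top(x),Bot(x),C_o(x,x)$.
- (star) $true\Rightarrow\exists x\; W(x),Top(x),\bigwedge_{a\in\Gamma}C_a(x,x)$.
- (joker) $W(x_i)\Rightarrow H_q(x_1,x_2,x_3)$, for each $q$ and $i\in\{1,2,3\}$.
- (start) $Top(x),Top(y),C_p(x,x'),C_{p'}(y,y')\Rightarrow\exists z\; Bot(z),H_q(x',y',z)$, for each initial $(p,p',q)$.
- (step) $H_q(x,y,z),C_a(x,x'),C_b(y,y')\Rightarrow\exists z'\; C_c(z',z),H_{q'}(x',y',z')$, for each transition $(q,a,b,c,q')$.
- (stop) $H_q(x,y,z),Bot(x),Bot(y)\Rightarrow Top(z)$, for each final $q$.

**Observation 7.** *Let $M$ be a model of $\mathcal T$.*

*(i) If $M\models\phi_u$ for all $u\in X$, then $M\models\phi_w$ for all $w\in Cl(X)$.*

*(ii) For every $e\in dom(M)$ and $c\in\Gamma$ there is $e'$ with $C_c(e',e)\in M$.*

*Proof.* For (i), (seed) gives the words of $o^*$, and (start), (step), (stop) follow an accepting run. For (ii), let $\star$ witness (star) in $M$, and take a transition that writes $c$, say from state $q$. By (joker), $H_q(\star,\star,e)\in M$, and (step) gives $e'$. ∎

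Sections 7 and 8 prove the next two lemmas.

**Lemma 8.** *If $Ch_r(\mathcal T,\emptyset)\models\phi_w$, then $w$ has a derivation from $\emptyset$ of height at most $r$.*

**Lemma 9.** *If a sweeper satisfies Lemma 5(A) for an admissible $s$, then its theory satisfies Theorem 3(A).*

Theorem 3 follows. Take the sweeper of Lemma 5 and put $\psi_x=\phi_{\#x}$. Lemma 9 gives (A). Observation 7(i) and Lemma 8 transfer (B) and (C) from Lemma 5.

## 6 Proof of Lemma 5. True and false statements

A *goal* is a word $\#^kx$ with $k\ge1$ and $x\in\Delta^+$. Fix a machine computing $f$, and define two sets of goals:

- $\#^kx\in Go$ if $k<s(|x|)$ or $x\in L$;
- $\#^kx\in Done$ if $k\ge s(|x|)$, $x\in L$, and the machine computes $f(|x|)$ within $k$ steps, with $f(|x|)<k$.

For goals of length $m$, both sets are decidable in time $2^{O(m)}$. Indeed, running the algorithm for $s$ for $2^{O(m)}$ steps tells us whether $s(|x|)\le k$, and only in that case do we need to test $x\in L$.

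We use the equality $\mathrm{DTime}(2^{O(m)})=\mathrm{ASpace}(O(m))$ [4]. After tape compression, both sets are accepted by one alternating machine, with two initial states, that never leaves the cells of its input. Its configurations on $m$ cells are words of length $m$ over some alphabet $\Theta$. We may assume that each configuration $\kappa$ has a type $\circ_\kappa\in\{\vee,\wedge\}$ and two successors $\kappa_0,\kappa_1$, both equal to $\kappa$ if $\kappa$ is halting.

Let $val(\kappa,0)$ be $1$ if $\kappa$ is halting and accepting, and $0$ otherwise. Put
$$val(\kappa,t+1)=val(\kappa_0,t)\circ_\kappa val(\kappa_1,t).$$
These values are monotone in $t$. So for $t\ge|\Theta|^m$ they are stable, and say whether the machine accepts from $\kappa$.

A *statement* $[b,\kappa,t]$ is a word of length $m+1\ge2$. It consists of a bit $b$ followed by $m$ two-track letters, which spell $\kappa$ and the $m$ digits of $t$ in base $|\Theta|+1$. It is *true* if $b=val(\kappa,t)$ and *false* otherwise.

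For a goal $g$, let $go(g)$ and $done(g)$ be the statements $[1,\kappa,t]$ in which $\kappa$ is the respective initial configuration on $g$ and $t$ is the largest number with $|g|$ digits. They are true exactly when $g\in Go$ and $g\in Done$, respectively.

The alphabet $\Gamma$ is the disjoint union of $\{o,\#\}$, $\Delta$, the bits and the two-track letters. The sweeper accepts exactly these triples:

1. $(u,u,u)$, for every word $u$;
2. $(u,u,[b,\kappa,0])$, where the statement is true and has length $|u|$;
3. $([b_0,\kappa_0,t],\,[b_1,\kappa_1,t],\,[b_0\circ_\kappa b_1,\kappa,t+1])$;
4. $([0,\kappa,t],\,[1,\kappa,t],\,w)$, for every $w$ of length $|\kappa|+1$;
5. $(done(g),\,done(g),\,g)$, for every goal $g$;
6. $(\#g,\,go(g),\,g)$, for every goal $g$.

Such a sweeper exists because initial configurations, successor configurations and increments can be checked letter by letter by a nondeterministic finite automaton. In types 5 and 6, the initial triple consumes the first letters of the two inputs.

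**An upper bound on $Cl(X)$.** We may assume that $X$ is closed under reversal. A length is *spoiled* if $X$ contains a false statement of that length. A goal $g$ is *ready* if $g\in X\cup Done$ or one of $|g|$, $|g|+1$ is spoiled. It is *reachable* if, for some $j\ge0$, the goal $\#^jg$ is ready and $\#^ig\in Go$ for all $0\le i<j$.

Let $Y$ consist of the following words and their reversals: the words of $X\cup o^*$, the true statements, all words of spoiled length, and the reachable goals.

Statements, reversed statements, goals, reversed goals and $o^*$ are pairwise disjoint sets. So every false statement in $Y$ has spoiled length, and every goal in $Y$ is reachable. Now consider an accepted $(u,v,w)$ with $u,v\in Y$.

- In types 1 and 2, clearly $w\in Y$.
- In type 3, either both inputs are true, and so is $w$, or $|w|$ is spoiled.
- In type 4, one input is false, so $|w|$ is spoiled.
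- In type 5, $g$ is ready, whether $done(g)$ is true or false.
- In type 6, if $go(g)$ is false then $g$ is ready. Otherwise $g\in Go$ and $\#g$ is reachable, so $g$ is reachable.

Hence $Cl(X)\subseteq Y$.

**Claim (A).** Every true statement is in $Cl(\emptyset)$, by types 2 and 3 and induction on $t$. So, by type 4, a false statement $u$ alone yields all words of length $|u|$. This proves (A) for all words of $Y$ except the reachable goals and their reversals.

Let $g=\#^kx$ be reachable, with $j$ as in the definition. If $x\in L$, then all $\#^ig$ are in $Go$ and one of them is in $Done$. So $g\in Cl(\emptyset)$, by types 5 and 6.

If $x\notin L$, then $\#^jg\notin Done$. Being ready, $\#^jg$ is therefore derivable from a single $u\in X$ with $|u|\le|g|+j+1$ (use type 5 if $|g|+j+1$ is spoiled). By type 6, so is $g$. Either $j=0$ or $\#^{k+j-1}x\in Go$, and in both cases $j<s(|x|)$. Thus $|u|\le2s(|g|)$.

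**Claim (B).** The argument just given for $x\in L$ shows that $\#x\in Cl(\emptyset)$. Conversely, for $X=\emptyset$ the ready goals are those in $Done$. So if $\#x$ is reachable, then $x\in L$.

**Claim (C).** A derivation from $\emptyset$ contains no false statement, so it does not use type 4. Goals and reversed goals in it therefore arise only by types 1, 5 and 6.

Start at the root $\#x$ and move to the first child until a node obtained by type 5 is met. All labels on the way are of the form $\#^kx$ or its reversal, and $k$ grows by at most one per move. At the last node $\#^kx\in Done$. This node has children, so the height is at least $k>f(|x|)$. ∎

## 7 Proof of Lemma 8. The shape of the chase

In this section and the next, fix any instance $\mathbb D$ and write $Ch$ for $Ch(\mathcal T,\mathbb D)$. Let (seed) and (star) be applied first, creating the elements $d$ and $\star$. The atoms they add, together with $\mathbb D$, are the *base atoms*. Their arguments are the *base elements*. The *premises* of any other atom are those of the application that first added it.

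Every other element $z$ is a *root*, created by (start), or a *cell*, created by (step). We write $h(z)$ for the $H$-atom created with $z$. Inspecting the rule heads gives:

**Observation 10.**

- *A $C$-atom leaving a base element is a base atom. No $C$-atom leaves a root.*
- *Exactly one $C$-atom leaves a cell. We call it the* link *of the cell, and its target the* tail.
- *No cell satisfies $Bot$, and all $W$-atoms are base atoms.*

An $H$-atom is *cheap* if it is a base atom or one of its arguments satisfies $W$. Any other $H$-atom is $h(z)$ for its third argument $z$.

The *trace* of an $H$-atom is the sequence that starts with this atom and passes to the $H$-premise for as long as the current atom is a non-cheap $h(z)$ with $z$ a cell. Its third arguments follow the links. The trace of a non-base $Top$-atom is the trace of its $H$-premise.

A trace ends either in a cheap atom or in a non-cheap $h(z_0)$ with $z_0$ a root. In the second case the atom we started from is *proper, with root $z_0$*. Base $Top$-atoms are not proper. The *chain* of a proper atom $Top(z)$ consists of this atom, the links from $z$ down to $z_0$, and $Bot(z_0)$.

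A *copy* of a word $w$ is a homomorphic image of $\phi_w$ in $Ch$. Let $X_{\mathbb D}$ be the set of words that have a copy whose $Top$-atom is not proper.

**Lemma 11.** *If $w$ has a copy whose $Top$-atom is in $Ch_r$, then $w$ has a derivation from $X_{\mathbb D}$ of height at most $r$.*

*Proof.* We use induction on $r$. If the $Top$-atom is not proper, then $w\in X_{\mathbb D}$. If it is proper, the copy is its chain, by Observation 10. Its trace, read backwards, is an accepting run of the sweeper on some triple $(u,v,w^R)$. The $Top$-, $C$- and $Bot$-premises used along this run form copies of $u$ and $v$, whose $Top$-atoms are in $Ch_{r-1}$. ∎

For Lemma 8 it remains to show that $X_\emptyset\subseteq o^*$. Let $\mathbb D=\emptyset$. The base $Top$-atoms are $Top(d)$, which only starts copies of words in $o^*$, and $Top(\star)$, from which no $Bot$-atom is reachable.

Any other non-proper $Top(z)$ has a trace ending in an atom with the argument $\star$. If $\star$ were its first or second argument, it would stay in that position throughout the trace, and (stop) would have needed $Bot(\star)$. So it is the third. Then the links lead from $z$ to $\star$, and $Top(z)$ starts no copy. ∎

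## 8 Proof of Lemma 9. All queries have small rewritings

Lemma 5(A) speaks about whole words. A query, however, may inspect many unfinished sweeps that share their inputs and outputs. We show that only a linear part of these sweeps has to be repeated, and that the remaining words can be derived anew.

A set $\mathbb F\subseteq\mathbb D$ *supports* a finite $B\subseteq Ch$ if $B$ maps homomorphically, fixing the constants, into every model of $\mathcal T$ that contains $\mathbb F$. Let $cost(B)$ be the least size of such an $\mathbb F$. Since we can take for $A$ the image of a match of $\phi(\bar a)$, it suffices to prove
$$cost(A)=O\big(s(O(|A|))\big)\quad\text{for every finite }A\subseteq Ch.\tag{$*$}$$
All hidden constants are independent of $\mathbb D$. In a model $M$, we fix witnesses $d_M$ and $\star_M$ of (seed) and (star).

### 8.1 Replaying the chase

The *history* of an $H$-atom is the set of premises of the non-cheap atoms on its trace. The history of a non-base $Top$-atom consists of its premises and the history of its $H$-premise. A base $Top$-atom has empty history. Note that a history contains $Top$-atoms only if the atom is proper, and then they are premises of $h(z_0)$ for its root $z_0$.

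A set of atoms is *grounded* if it contains the link of every cell occurring in it.

**Lemma 12.** *If $B$ is grounded, then adding the histories of any of its atoms gives a grounded set of size at most $16|B|$.*

*Proof.* Since $B$ is grounded, every non-cheap atom on the traces concerned is $h(z)$ for some $z\in dom(B)$. There are at most $3|B|$ such atoms, with at most four premises each. Each $Top$-atom has at most three premises. This gives the size bound.

Add the premises in the order of the traces. Each new element arrives with a $Bot$-atom, and then it is not a cell, or with an outgoing $C$-atom, which for a cell is its link. ∎

**Lemma 13 (Replay).** *Let $U\subseteq B\subseteq Ch$ be finite, where $U$ is a possibly empty union of chains. Suppose that:*

*(i) $B$ contains the premises of each of its non-cheap $H$-atoms, and of each non-base $Top$-atom in $B\setminus U$;*

*(ii) $h(z)\notin B$ for all $z\in dom(U)$.*

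*Then $cost(B)\le cost(U)+4|B|$.*

*Proof.* Let $\mathbb F$ consist of a smallest support of $U$, the set $B\cap\mathbb D$, and one fact about each constant in $B$, chosen to be its $W$-fact if it has one. Let $M\supseteq\mathbb F$ be a model and $g:U\to M$ a homomorphism.

No base element occurs in $U$. Extend $g$ by the identity on constants, $d\mapsto d_M$ and $\star\mapsto\star_M$. This maps the base atoms of $B$ into $M$.

Now go through the remaining rule applications in order, ensuring that the atoms of $B$ added so far are mapped into $M$. When an element $z\in dom(B)$ is created, there are three cases.

- If $z\in dom(U)$, its link or $Bot$-atom is in $U$, and $h(z)\notin B$. Nothing needs to be done.
- If $h(z)$ is in $B$ and is not cheap, its premises are already mapped into $M$. Let $g(z)$ be a witness in $M$ for the same rule and the images of these premises.
- Otherwise, send a root to $d_M$. Send a cell whose link $C_c(z,t)$ is in $B$ to some $e'$ with $C_c(e',g(t))\in M$, using Observation 7(ii). Send any other cell to $\star_M$.

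The cheap non-base $H$-atoms of $B$ are mapped into $M$ by (joker), because $g$ preserves $W$. The non-base $Top$-atoms of $B\setminus U$ are mapped into $M$ by (i) and (stop). ∎

### 8.2 Deriving words anew

A *fan* is a finite subset of $Ch$ consisting of one atom $Top(x)$, some $C$-atoms and at least one $Bot$-atom, in which every element is reachable from $x$ along these $C$-atoms. Every copy of a word is a fan.

**Lemma 14.** *A fan $R$ has cost $O(|R|)$ if its $Top$-atom is not proper, and cost $O(s(|R|))$ in any case.*

*Proof.* By Observation 10, a path from $x$ to a $Bot$-element uses the link of every cell reachable from $x$. So $R$ is grounded.

If $Top(x)$ is not proper, add its history, which contains no $Top$-atom. Lemma 12 and Lemma 13 with $U=\emptyset$ give the first claim.

If $Top(x)$ is proper, then $R$ is its chain. So $R$ has no constants and is isomorphic to some $\phi_w$ with $|w|<|R|$. By Lemma 11, $w\in Cl(X_{\mathbb D})$. We now use Lemma 5(A).

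If $w\in Cl(\emptyset)$, then $cost(R)=0$ by Observation 7(i). Otherwise $w\in Cl(\{u\})$ for some $u\in X_{\mathbb D}$ with $|u|\le2s(|w|)$. By the first claim, some copy of $u$ has a support of size $O(|u|+2)$. Every model containing this support satisfies $\phi_u$, hence also $\phi_w$. So it supports $R$. ∎

**Lemma 15.** *A finite union $U$ of chains has cost $O(s(2|U|))$.*

*Proof.* Chains with different roots have no common element, so supports for different roots can be combined. As $s$ is superadditive, we may assume that all the chains have the same root.

Then $U$ was produced by one application of (start), one of (step) for each link, and one of (stop) for each $Top$-atom. Apart from $H$-atoms, the premises of these applications are of two kinds: those matching body atoms on the variables $x,x'$, and those matching body atoms on $y,y'$. Collect them in $R_1$ and $R_2$, respectively. Each $R_j$ is a fan of size at most $|U|+1$.

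Let a model $M$ contain supports of both fans, with homomorphisms $g_j:R_j\to M$. We repeat the applications in $M$, from the root upwards. This defines $g$ on $dom(U)$ so that
$$h(z)=H_q(x,y,z)\quad\text{implies}\quad H_q(g_1(x),g_2(y),g(z))\in M.$$
It does not matter whether $g_1$ and $g_2$ agree, because the two kinds of body atoms share no variable. The repeated applications supply the images of all atoms of $U$. Hence $cost(U)\le cost(R_1)+cost(R_2)$, and Lemma 14 applies. ∎

### 8.3 Proof of (∗)

**Step one: removing dangling cells.** Define *anchored* elements inductively. Base elements and roots are anchored, and so is a cell whose link is in $A$ and whose tail is anchored. Let $A_0$ be the set of atoms of $A$ with only anchored arguments. It is grounded.

An atom of $A\setminus A_0$ is a link between two unanchored cells, a $Top$-atom of an unanchored cell, or an $H$-atom with an unanchored argument. By (star) and (joker), all of these hold in a model once unanchored cells are sent to $\star_M$.

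So a homomorphism from $A_0$ into a model extends to $A$: fix the remaining constants and send all other remaining elements to $\star_M$. We only need one fact per constant, to put it in the active domain. Thus $cost(A)\le cost(A_0)+3|A|$.

**Step two: explaining the $H$-atoms.** Let $A_1$ be $A_0$ together with the histories of all its $H$-atoms. By Lemma 12, it is grounded and has size $O(|A|)$. It contains the premises of each of its non-cheap $H$-atoms.

**Step three: explaining some $Top$-atoms.** Call a $Top$-atom of $A_1$ *sealed* if it is proper and $h(z_0)\notin A_1$ for its root $z_0$. Let $U$ be the union of the chains of the sealed atoms. Let $B$ consist of $A_1$, $U$, and the histories of the unsealed $Top$-atoms of $A_1$. The links of $U$ are already in $A_1$, so Lemma 12 gives $|B|=O(|A|)$.

We check condition (i) of Lemma 13. The key point is that step three adds no $Top$-atom. Indeed, if an unsealed atom is proper with root $z_0$, then $h(z_0)\in A_1$, so the premises of $h(z_0)$ were already in $A_1$. Thus every $Top$-atom of $B\setminus U$ is an unsealed atom of $A_1$, and its history is in $B$. The condition on $H$-atoms holds by the definition of histories.

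For condition (ii), let $z$ lie on the chain of a sealed atom with root $z_0$. Then $h(z)$ is proper with root $z_0$, and $h(z_0)\notin A_1$. If $h(z)$ were in $B$, it would lie on the trace of an $H$-atom of $A_0$ or of an unsealed $Top$-atom. That trace would end in $h(z_0)$. In the first case step two puts $h(z_0)$ into $A_1$. In the second case $h(z_0)\in A_1$ because the atom is proper and unsealed. Both cases are contradictory.

Lemmas 13 and 15 now give
$$cost(A_0)\le cost(B)\le O(s(2|U|))+4|B|.$$
Since $|U|\le|B|=O(|A|)$, this proves $(*)$, and with it Lemma 9 and Theorem 3. ∎

## Appendix: Connected, single-head rules

The default convention in [8] is that rules are connected and single-head. Theorem 3 also holds under this convention, with a fixed one-fact instance in place of $\emptyset$.

**Connected bodies.** We use the device of [8]. Expand the abbreviations in (joker). Give every relation a new first argument, filled in each rule and in $\psi_x$ by one new variable $v$. Add an atom $Hub(v)$ to every body.

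The chase of $\mathbb D$ now consists of $\mathbb D$ and one $\mathcal T$-chase for each fact $Hub(a)$, run on the facts with first argument $a$. These chases share only constants. A match therefore splits into parts that can be supported separately, at the price of one $Hub$-fact per part. Since $s$ is superadditive, (A) holds with a larger constant. Claims (B) and (C) hold for the instance $\{Hub(a)\}$.

**Single heads.** We then use the two-way atomic decomposition of [2]. For each rule, introduce a predicate $P$ over all variables of its head. Replace the head by $P$, add rules from $P$ to each old head atom, and add a rule from the whole old head to $P$.

The new models are exactly the old ones with each $P$ defined by its head. So entailment is unchanged when the $P$-atoms in an instance and a query are unfolded. Unfolding enlarges queries by a constant factor, and each unfolded fact comes from a single original fact. This preserves (A) and (B). Finally, the unfolding of the $r$-th stage of the new chase maps into the $r$-th stage of the old one, which preserves (C).
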